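# Lévy Area and the Spectral Measures of Gaussian Processes on Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Antisymmetric Matrices · 3 The Matrix Model · 4 Application to Heat and Matérn Kernels · References

## 1 Introduction

Computations with a stationary Gaussian process often begin by drawing random frequencies from its spectral measure [19]. On a Euclidean space this step is easy: the frequencies are normal for the heat kernel and Student-distributed for Matérn kernels.

Azangulov [2], and then Azangulov, Smolensky, Terenin and Borovitskiy [3], carried this technique over to noncompact symmetric spaces. For the space of symmetric positive definite matrices they noticed that the frequencies resemble the eigenvalues of a Gaussian symmetric matrix. The match is not exact. A product of hyperbolic tangents is left over, and it has been treated as a correction to be handled numerically.

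In this work we ask where that product comes from. We show that it is exactly the effect of giving the symmetric matrix an imaginary part, the *Lévy area of a Brownian loop*.

The next two parts of the introduction recall the spectral measures and the existing way of sampling them. The last part states the questions and the results.

**Notation** Fix $d\ge2$ and write $d=2m+\varepsilon$ with $\varepsilon\in\{0,1\}$. The real symmetric, real antisymmetric and Hermitian $d\times d$ matrices form the spaces $\mathrm{Sym}$, $\mathrm{Skew}$ and $\mathrm{Herm}$. The Frobenius norm is $|\mathbf X|$, and $\operatorname{spec}\mathbf X$ lists the eigenvalues in decreasing order. We put
$$\mathcal C=\{\lambda\in\mathbb R^d:\lambda_1>\dots>\lambda_d\},\qquad \Delta(\lambda)=\prod_{j<k}(\lambda_j-\lambda_k).$$
By $\mathrm{const}$ we denote nonzero numbers depending only on the matrix size.

### 1.1 Stationary Kernels on Positive Definite Matrices

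The space $\mathcal P_d=\mathrm{GL}_d(\mathbb R)/\mathrm O_d(\mathbb R)$ carries the metric $\operatorname{tr}(\mathbf Y^{-1}\mathrm d\mathbf Y)^2$ and has dimension $n=d(d+1)/2$. The spectral measure of a square integrable stationary kernel is the product of a spectral density and the *Plancherel measure*. Up to a constant, the latter is [2, Eq. (94)]
$$\Delta(\lambda)\,w(\lambda)\,\mathrm d\lambda\ \text{ on }\mathcal C,\qquad w(\lambda)=\prod_{j<k}\tanh\pi(\lambda_j-\lambda_k).\tag{1}$$

Let $\mathcal P(t,\cdot,\cdot)$ be the fundamental solution of the heat equation. Following [2], the heat and Matérn kernels are
$$k_{\infty,\kappa,\sigma^2}=\sigma^2\,\mathcal P(\kappa^2/2,\cdot,\cdot),\qquad k_{\nu,\kappa,\sigma^2}=\frac{\sigma^2}{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-2\nu t/\kappa^2}\,\mathcal P(t,\cdot,\cdot)\,\mathrm dt,\tag{2}$$
where the *smoothness* $\theta=\nu-n/2$ is positive. The spectral density of $\mathcal P(t,\cdot,\cdot)$ is $e^{-t(|\lambda|^2+|\rho|^2)}$, with $|\rho|^2=(d^3-d)/48$. The normalized spectral measures are therefore
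$$\mu_{\infty,\kappa}\propto e^{-\kappa^2|\lambda|^2/2}\,\Delta\,w\,\mathrm d\lambda,\qquad \mu_{\nu,\kappa}\propto(b+|\lambda|^2)^{-\nu}\,\Delta\,w\,\mathrm d\lambda,\qquad b=\frac{2\nu}{\kappa^2}+|\rho|^2.\tag{3}$$

### 1.2 Sampling via the Gaussian Orthogonal Ensemble

Let $\mathbf G=(\mathbf X+\mathbf X^\top)/2$, where $\mathbf X$ has independent standard normal entries. This is the *Gaussian Orthogonal Ensemble* (GOE), with density proportional to $e^{-|\mathbf G|^2/2}$. Let $Q\sim\chi^2_{2\theta}$ be independent of $\mathbf G$.

If $w$ is deleted from Eq. (3), the two measures become the laws of $\operatorname{spec}(\mathbf G/\kappa)$ and $\operatorname{spec}(\sqrt{b/Q}\,\mathbf G)$. The factor $w\le1$ is then restored as an importance weight [2] or as an acceptance probability [3]. We write $p_{\infty,\kappa}$ and $p_{\nu,\kappa}$ for the mean of $w$ under these two proposals. The rejection sampler needs $1/p$ trials on average.

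### 1.3 Goals and Structure of the Work

The resemblance to the GOE suggests two questions.

**Question 1.** *Can the factor $w$ be produced by adding another random matrix to the GOE?*

**Question 2.** *If so, what distinguishes that matrix from other perturbations?*

The thesis [2] also records that it has no direct sampler for the measures (3) and no analytic expression for the variances of the kernels (2). This gives two computational questions.

**Question 3.** *What are these variances, and when is the GOE proposal efficient?*

**Question 4.** *Can the spectral measures be sampled exactly when it is not?*

Section 2 collects the classical facts we use. Section 3 answers the first two questions. Let $\mathbf A$ be the matrix of Lévy areas of a standard Brownian loop in $\mathbb R^d$. Our main result, Theorem 9, says that the Plancherel measure (1) is the distribution of
$$\operatorname{spec}\big(\mathbf S+\tfrac i2\mathbf A\big),$$
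where $\mathbf S$ is distributed by Lebesgue measure on $\mathrm{Sym}$. Conversely, for $d\ge3$ the multiples of $\mathbf A$ are the only invariant antisymmetric perturbations whose effect on the eigenvalues is a pair interaction vanishing at infinity (Theorem 11).

Section 4 answers the last two questions.

- The singular values of $\mathbf A$ can be generated exactly from $d-1$ random hyperplanes (Theorem 13).
- The variances are Euclidean variances averaged over $|\mathbf A|$. For the heat kernel this average is a ratio of $m\times m$ determinants (Theorem 14).
- For Matérn kernels $p_{\nu,\kappa}\ge e^{-\theta/(d+1)}$ at every length scale. For the heat kernel with fixed $\kappa$, by contrast, $-\log p_{\infty,\kappa}\sim\frac{\sqrt2}{3\pi}\kappa d^{3/2}$ (Theorem 16).
- Every measure in Eq. (3) can be sampled exactly, without rejection, from one GOE matrix and at most $m+1$ one-dimensional draws (Theorem 17).

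There are two close precedents. Flensted-Jensen [9] expressed the Plancherel density of a split group through its complexification; see [21] for a recent treatment of the heat kernel along these lines. Bismut [5] wrote the diagonal of the heat kernel as a Gaussian integral of a ratio of $\hat A$-functions. For $\mathcal P_d$ his formula amounts to Eqs. (15) and (18) combined, and Theorem 9 can be viewed as the Fourier transform of such formulas. The link between $\hat A$-functions and Lévy area is itself classical [4]. What we add is that for $\mathcal P_d$ the ratio is a characteristic function, so these analytic identities describe an actual random matrix, which can be characterized and sampled.

The second precedent is due to Pandey and Mehta [18], who found a Pfaffian eigenvalue density for a GOE matrix with a *Gaussian* imaginary part. Theorem 8 extends their formula to an arbitrary invariant imaginary part.

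## 2 Antisymmetric Matrices

### 2.1 The Lévy Area

Let $\mathbf J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For $a\in\mathbb R^m$ put $\mathbf D(a)=a_1\mathbf J\oplus\dots\oplus a_m\mathbf J$, with an extra zero row and column if $d$ is odd. Every $\mathbf N\in\mathrm{Skew}$ is orthogonally conjugate to a unique $\mathbf D(a)$ with $a_1\ge\dots\ge a_m\ge0$. We call the $a_j$ its *singular values*, so that $|\mathbf N|^2=2|a|^2$. We also put
$$V_d(a)=\prod_ja_j^{\varepsilon}\prod_{j<k}(a_j^2-a_k^2),\qquad\langle\mathbf N,\mathbf Y\rangle=\sum_{j<k}N_{jk}Y_{jk}.$$

A random $\mathbf N\in\mathrm{Skew}$ is *invariant* if orthogonal conjugation preserves its law. This law is then determined by the function $\chi_{\mathbf N}(y)=\mathbb E\,e^{i\langle\mathbf N,\mathbf D(y)\rangle}$, which is symmetric and even in each $y_j$.

**Definition 5.** *Let $B_1,\dots,B_d$ be independent standard Brownian bridges from $0$ to $0$ on $[0,1]$. The Lévy area of this loop is the antisymmetric matrix $\mathbf A$ with entries*
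$$A_{jk}=\frac12\int_0^1(B_j\,\mathrm dB_k-B_k\,\mathrm dB_j).$$

**Result 6** (Lévy [17]). *The variable $A_{12}$ has characteristic function $g(y)=\frac{y/2}{\sinh(y/2)}$ and density $\ell(a)=\frac\pi2\operatorname{sech}^2\pi a$. In particular, its variance is $1/12$, and $\mathbb P(|A_{12}|<s)=\tanh\pi s$ for $s>0$.*

The matrix $\mathbf A$ is invariant, and entries with disjoint pairs of indices are independent. Hence
$$\chi_{\mathbf A}(y)=\prod_{j=1}^mg(y_j),\qquad\mathbb E|\mathbf A|^2=\frac{d(d-1)}{12}.\tag{4}$$

### 2.2 Matrix Integrals and Pfaffians

For an antisymmetric $d\times d$ array, specified by its entries with $j<k$, we write
$$\operatorname{Pf}[x_{jk}]=\frac1{2^mm!}\sum_{\sigma\in S_d}\operatorname{sgn}\sigma\prod_{j=1}^mx_{\sigma(2j-1),\sigma(2j)}.$$
For even $d$ this is the Pfaffian. For odd $d$ it is the Pfaffian of the array bordered by a last column of ones. It equals $1$ if $x_{jk}=1$ for all $j<k$.

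We identify a unitarily invariant function on $\mathrm{Herm}$ with a symmetric function of the eigenvalues.

**Result 7.**

(a) (Weyl's integration formulas.) *Lebesgue measure on $\mathrm{Sym}$ can be normalized so that its image under $\operatorname{spec}$ is $\Delta(\lambda)\,\mathrm d\lambda$ on $\mathcal C$. We use this normalization. For orthogonally invariant $F$,*
$$\int_{\mathrm{Skew}}F\,\mathrm d\mathbf Y=\mathrm{const}\int_{\mathbb R^m}F(\mathbf D(y))\,V_d(y)^2\,\mathrm dy.$$

(b) (Harish-Chandra [15].) *Let $f$ be a unitarily invariant Schwartz function on $\mathrm{Herm}$, and let $\hat f(\mathbf T)=\int f(\mathbf X)e^{-i\operatorname{tr}\mathbf X\mathbf T}\mathrm d\mathbf X$. Then*
$$\Delta(\tau)\hat f(\tau)=\mathrm{const}\int_{\mathbb R^d}f(\lambda)\Delta(\lambda)e^{-i\lambda\cdot\tau}\,\mathrm d\lambda.$$

(c) (Harish-Chandra [15], see [10].) *Let $\phi=\cos$ for even $d$ and $\phi=\sin$ for odd $d$. Then*
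$$\int_{\mathrm O_d(\mathbb R)}e^{i\langle\mathbf H\mathbf D(a)\mathbf H^\top,\mathbf D(y)\rangle}\,\mathrm d\mathbf H=\mathrm{const}\,\frac{\det[\phi(a_jy_k)]}{V_d(a)V_d(y)}.$$

(d) (See [7].) *Let an antisymmetric matrix of size $k$ have distinct positive singular values $x$. Its compression to a uniformly random hyperplane has singular values $x'$ with density $\mathrm{const}\cdot V_{k-1}(x')/V_k(x)$ on the set $x_1>x_1'>x_2>x_2'>\dots>0$. We write $x'\prec x$ for this condition.*

(e) (Andréief's identity.) $\int\det[u_j(a_k)]\det[v_j(a_k)]\,\mathrm da=m!\,\det\big[\int u_jv_k\big]$.

(f) (Schur [20].) *For positive $z_1,\dots,z_d$,*
$$\operatorname{Pf}\Big[\frac{z_j-z_k}{z_j+z_k}\Big]=\prod_{j<k}\frac{z_j-z_k}{z_j+z_k}.$$

## 3 The Matrix Model

### 3.1 Antisymmetric Perturbations

For a random $\mathbf N\in\mathrm{Skew}$, define the measure $\eta_{\mathbf N}$ by
$$\int f\,\mathrm d\eta_{\mathbf N}=\int_{\mathrm{Sym}}\mathbb E\,f\big(\operatorname{spec}(\mathbf S+\tfrac i2\mathbf N)\big)\,\mathrm d\mathbf S.\tag{5}$$
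The eigenvalues satisfy
$$|\lambda|^2=|\mathbf S|^2+\tfrac14|\mathbf N|^2,\tag{6}$$
so $\eta_{\mathbf N}$ is a tempered measure. Conjugating $\mathbf N$ by an independent Haar orthogonal matrix does not change $\eta_{\mathbf N}$. It is therefore enough to consider invariant $\mathbf N$.

**Theorem 8.** *Let $\mathbf N$ be invariant. Then $\eta_{\mathbf N}$ has density*
$$\Delta(\lambda)\ \mathbb E\operatorname{Pf}\big[\mathbb 1\{|N_{jk}|<\lambda_j-\lambda_k\}\big]\tag{7}$$
*on $\mathcal C$. Moreover, $\eta_{\mathbf N}$ determines the law of $\mathbf N$.*

*Proof.* Let $f$ be a unitarily invariant Schwartz function. The decomposition $\mathrm{Herm}=\mathrm{Sym}\oplus i\,\mathrm{Skew}$ is orthogonal, and $\operatorname{tr}(\tfrac i2\mathbf N\cdot i\mathbf Y)=\langle\mathbf N,\mathbf Y\rangle$. Fourier inversion on the second summand gives
$$\int_{\mathrm{Sym}}f(\mathbf S+\tfrac i2\mathbf N)\,\mathrm d\mathbf S=\mathrm{const}\int_{\mathrm{Skew}}\hat f(i\mathbf Y)\,e^{i\langle\mathbf N,\mathbf Y\rangle}\,\mathrm d\mathbf Y.$$
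The eigenvalues of $i\mathbf D(y)$ are $\tau(y)=(y_1,-y_1,\dots,y_m,-y_m)$, followed by $0$ if $d$ is odd. Taking expectations and using Result 7(a), we get
$$\int f\,\mathrm d\eta_{\mathbf N}=\mathrm{const}\int_{\mathbb R^m}\hat f(\tau(y))\,V_d(y)^2\,\chi_{\mathbf N}(y)\,\mathrm dy.\tag{8}$$

Multiplying out the differences shows that $\Delta(\tau(y))=\mathrm{const}\cdot y_1\cdots y_m\,V_d(y)^2$. Put $s_j=\lambda_{2j-1}-\lambda_{2j}$, so that $\lambda\cdot\tau(y)=\sum_jy_js_j$. Exchanging $\lambda_{2j-1}$ and $\lambda_{2j}$ changes the signs of both $f\Delta$ and $s_j$. In Result 7(b) we may therefore replace each $e^{-iy_js_j}$ by $-i\sin y_js_j$, which gives
$$\hat f(\tau(y))\,V_d(y)^2=\mathrm{const}\int_{\mathbb R^d}f(\lambda)\Delta(\lambda)\prod_{j=1}^m\frac{\sin y_js_j}{y_j}\,\mathrm d\lambda.\tag{9}$$

Let $e(a,s)=\operatorname{sgn}(s)\,\mathbb 1\{|a|<|s|\}$. Its Fourier transform in $a$ is $2\sin(ys)/y$. Up to a constant, (9) is thus the Fourier transform of the continuous integrable function
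$$\Psi(a)=\int_{\mathbb R^d}f(\lambda)\Delta(\lambda)\prod_{j=1}^me(a_j,s_j)\,\mathrm d\lambda.$$
The left-hand side of (9) is integrable. Fourier inversion therefore turns (8) into
$$\int f\,\mathrm d\eta_{\mathbf N}=\mathrm{const}\cdot\mathbb E\,\Psi(N_{12},N_{34},\dots,N_{2m-1,2m}).$$

Split $\mathbb R^d$ into the $d!$ images of $\mathcal C$. The function $f\Delta$ is antisymmetric, and permuting the indices preserves the law of $\mathbf N$. So the last expectation equals
$$\int_{\mathcal C}f\Delta\sum_{\sigma\in S_d}\operatorname{sgn}\sigma\ \mathbb E\prod_{j=1}^me\big(N_{\sigma(2j-1),\sigma(2j)},\ \lambda_{\sigma(2j-1)}-\lambda_{\sigma(2j)}\big)\,\mathrm d\lambda.$$
This is (7), up to a constant that does not depend on $\mathbf N$. Taking $\mathbf N=0$ shows that the constant is $1$.

For the last claim, choose $\hat f(\mathbf T)$ to be $e^{-|\mathbf T|^2/2}$ times a polynomial in the traces $\operatorname{tr}\mathbf T^{2k}$. Then $\hat f(\tau(y))$ is $e^{-|y|^2}$ times an arbitrary symmetric polynomial in $y_1^2,\dots,y_m^2$. By (8) and the symmetries of $\chi_{\mathbf N}$, the measure $\eta_{\mathbf N}$ determines all moments of $e^{-|y|^2}V_d^2\chi_{\mathbf N}$. Since the Hermite polynomials are complete, it determines $\chi_{\mathbf N}$. □

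### 3.2 The Plancherel Measure

**Theorem 9.** *The measure $\eta_{\mathbf A}$ is the Plancherel measure of $\mathcal P_d$. That is, for every measurable $f\ge0$,*
$$\int_{\mathrm{Sym}}\mathbb E\,f\big(\operatorname{spec}(\mathbf S+\tfrac i2\mathbf A)\big)\,\mathrm d\mathbf S=\int_{\mathcal C}f(\lambda)\prod_{j<k}(\lambda_j-\lambda_k)\tanh\pi(\lambda_j-\lambda_k)\,\mathrm d\lambda.\tag{10}$$
*No other invariant law on $\mathrm{Skew}$ has this property.*

*Proof.* Each term of the Pfaffian in (7) involves entries with disjoint pairs of indices. For $\mathbf A$ these are independent, so the expectation can be moved inside. By Result 6 we obtain $\operatorname{Pf}[\tanh\pi(\lambda_j-\lambda_k)]$. This equals $w(\lambda)$ by Result 7(f) with $z_j=e^{2\pi\lambda_j}$. Uniqueness is part of Theorem 8. □

By Eq. (6), a spectral density that depends only on $|\lambda|$ becomes a weight that depends only on $|\mathbf S|$ and $|\mathbf A|$. This answers Question 1.

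**Corollary 10.** *Let $\mathbf G$, $Q$ and $\mathbf A'$ be independent.*

- *If the law of $\mathbf A'$ is that of $\mathbf A$ reweighted by $e^{-\kappa^2|\mathbf A|^2/8}$, then*
$$\operatorname{spec}\big(\mathbf G/\kappa+\tfrac i2\mathbf A'\big)\sim\mu_{\infty,\kappa}.$$
- *If the law of $\mathbf A'$ is that of $\mathbf A$ reweighted by $(b+|\mathbf A|^2/4)^{-\theta}$, then*
$$\operatorname{spec}\Big(\sqrt{(b+|\mathbf A'|^2/4)/Q}\ \mathbf G+\tfrac i2\mathbf A'\Big)\sim\mu_{\nu,\kappa}.$$

*Proof.* Insert the spectral density into (10) and use (6). In the first case the weight factorizes. In the second case, put $r=b+|\mathbf A|^2/4$. The function $(r+|\mathbf S|^2)^{-\nu}$ on $\mathrm{Sym}$ has total mass proportional to $r^{-\theta}$. After normalization it is the multivariate Student density of $\sqrt{r/Q}\,\mathbf G$. □

### 3.3 Characterization of the Lévy Area

In general the factor multiplying $\Delta$ in (7) couples all the eigenvalues at once. We now answer Question 2 by finding when it is a pair interaction.

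**Theorem 11.** *Let $d\ge3$ and let $\mathbf N$ be invariant. Suppose that $\eta_{\mathbf N}$ has density*
$$\Delta(\lambda)\prod_{j<k}h(\lambda_j-\lambda_k),$$
*where $h$ is continuous on $(0,\infty)$ and $h(s)\to1$ as $s\to\infty$. Then $\mathbf N$ has the law of $\gamma\mathbf A$ for some $\gamma\ge0$.*

*Proof.* The expected Pfaffian in (7) equals $\prod h(\lambda_j-\lambda_k)$ almost everywhere. Both functions are continuous along sequences in which all gaps $\lambda_j-\lambda_{j+1}$ converge from below. They therefore agree everywhere on $\mathcal C$.

Fix $s=\lambda_1-\lambda_2$ and $s'=\lambda_2-\lambda_3$, and send the other gaps to infinity. The entries $x_{jk}$ of the Pfaffian with $j<k$ and $k\ge4$ tend to $1$.

Suppose the last two columns of an antisymmetric array of even size consist of ones above the diagonal. Subtract the next-to-last row and column from the last ones and expand. This shows that both can be deleted without changing the Pfaffian. Repeating the deletion until size four remains, we see that our Pfaffian tends to $x_{12}-x_{13}+x_{23}$.

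Put $H(s)=\mathbb P(|N_{12}|<s)$. Bounded convergence gives
$$H(s)-H(s+s')+H(s')=h(s)\,h(s')\,h(s+s').\tag{11}$$
Letting $s'\to\infty$, we find that $H=h$. Eq. (11) now says that $q=(1-h)/(1+h)$ satisfies $q(s+s')=q(s)q(s')$.

The function $q$ is continuous, takes values in $[0,1]$ and vanishes at infinity. Hence either $q\equiv0$, or $q(s)=e^{-2\pi s/\gamma}$ with $\gamma>0$. Accordingly $h\equiv1$ or $h(s)=\tanh(\pi s/\gamma)$. By Theorem 9 and scaling, these are the factors produced by $0$ and by $\gamma\mathbf A$. The last claim of Theorem 8 completes the proof. □

## 4 Application to Heat and Matérn Kernels

### 4.1 A Finite Construction of the Lévy Area

Since $\mathbf G$ is orthogonally invariant, Corollary 10 needs only the singular values of $\mathbf A'$. We first compute their law, by the method used for Pólya ensembles in [13]. Scalar functions act on vectors coordinatewise.

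**Lemma 12.** *The singular values of $\mathbf A$ have density proportional to*
$$V_d(a)\,V_d(\tanh\pi a)\prod_{j=1}^m\operatorname{sech}^2\pi a_j,\qquad a_1>\dots>a_m>0.\tag{12}$$

*Proof.* By (4) the characteristic function of $\mathbf A$ decays exponentially, so we may invert it. By Result 7(a) and 7(c), the density of $\mathbf A$ at $\mathbf D(a)$ is
$$\frac{\mathrm{const}}{V_d(a)}\int_{\mathbb R^m}\det[\phi(a_jy_k)]\,V_d(y)\prod_kg(y_k)\,\mathrm dy.$$
We have $V_d(y)=\pm\det[y_j^{2k+\varepsilon}]$, where $0\le k<m$. By Result 7(e), the integral is a constant multiple of $\det[\ell^{(2k+\varepsilon)}(a_j)]$.

Put $x=\tanh\pi a$. By induction, $\ell^{(r)}(a)$ is $1-x^2$ times a polynomial in $x$ of degree exactly $r$ and of the same parity as $r$. Column operations reduce the determinant to $\mathrm{const}\cdot V_d(x)\prod_j(1-x_j^2)$. It remains to multiply by the Jacobian $V_d(a)^2$. □

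Lévy area can be generated exactly in the plane [14], while in higher dimension the usual methods are approximate [22]. For a closed loop, Eq. (12) leads to an exact construction in every dimension. Interlacing recursions of a similar kind are known for Muttalib–Borodin ensembles [12].

**Theorem 13.** *Let $\mathbf T_1$ be the zero matrix of size one. For $k=1,\dots,d-1$, let $\mathbf T_{k+1}$ be the compression of $\mathbf T_k\oplus\mathbf J$ to an independent uniformly random hyperplane of $\mathbb R^{k+2}$. If $x$ is the vector of singular values of $\mathbf T_d$, then $\pi^{-1}\operatorname{artanh}x$ is distributed as the vector of singular values of $\mathbf A$.*

*Proof.* Write $x=\tanh\pi a$. By Lemma 12, it suffices to show that the singular values of $\mathbf T_k$ lie in $(0,1)$ and have density proportional to $V_k(a)V_k(x)$ with respect to $\mathrm dx$. For $k=1$ there is nothing to prove.

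Assume the claim for $k$. The matrix $\mathbf T_k\oplus\mathbf J$ has singular values $(1,x)$, and
$$V_{k+2}(1,x)=V_k(x)\prod_j(1-x_j^2).$$
The condition $x'\prec(1,x)$ is equivalent to $x_1'<1$ and $x\prec x'$. By Result 7(d), the singular values $x'=\tanh\pi a'$ of $\mathbf T_{k+1}$ have density proportional to
$$V_{k+1}(x')\int_{x\prec x'}V_k(a)\prod_j\frac{\mathrm dx_j}{1-x_j^2}\ \propto\ V_{k+1}(x')\int_{a\prec a'}V_k(a)\,\mathrm da.$$
The last integral is $\mathrm{const}\cdot V_{k+1}(a')$, because the density in Result 7(d) has total mass one. □

With Householder reflections, the compressions take $O(d^3)$ operations in total. To obtain $\mathbf A$ itself, conjugate $\mathbf D(a)$ by a Haar orthogonal matrix.

### 4.2 Normalizing Constants

For $t\ge0$ and a scalar $a>0$, define the column vectors
$$u(a)=\big(a^{2j+\varepsilon}\big)_{0\le j<m},\qquad v_t(a)=e^{-ta^2/2}\operatorname{sech}^2(\pi a)\,\big(\tanh^{2j+\varepsilon}\pi a\big)_{0\le j<m},\tag{13}$$
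and put
$$\mathbf M(t)=\int_0^\infty u(a)\,v_t(a)^\top\mathrm da,\qquad Z(t)=\mathbb E\,e^{-t|\mathbf A|^2/4}.\tag{14}$$

**Theorem 14.** *We have $\det\mathbf M(t)>0$ and $Z(t)=\det\mathbf M(t)/\det\mathbf M(0)$. The variances of the kernels (2) are given by*
$$\mathcal P(t,\mathbf I,\mathbf I)=(4\pi t)^{-n/2}\,e^{-t|\rho|^2}\,Z(t),\tag{15}$$
$$k_{\nu,\kappa,\sigma^2}(\mathbf I,\mathbf I)=\frac{\sigma^2\,\Gamma(\theta)}{(4\pi)^{n/2}\,\Gamma(\nu)}\ \mathbb E\big(b+\tfrac14|\mathbf A|^2\big)^{-\theta}.\tag{16}$$

*Proof.* By Result 7(e), $\det\mathbf M(t)$ is the integral of the positive function (12) against $e^{-t|a|^2/2}$. Since $|\mathbf A|^2=2|a|^2$, the first two claims follow.

The diagonal value of a stationary kernel is the total mass of its unnormalized spectral measure. By Theorem 9 and Eq. (6),
$$\mathcal P(t,\mathbf I,\mathbf I)=\mathrm{const}\cdot t^{-n/2}e^{-t|\rho|^2}Z(t).$$
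As $t\to0$ we have $Z(t)\to1$ and $\mathcal P(t,\mathbf I,\mathbf I)\sim(4\pi t)^{-n/2}$. This fixes the constant. Substituting (15) into (2) gives (16). □

**Remark 15.** *The normalizations can be checked against curvature. By (4) and (15),*
$$(4\pi t)^{n/2}\,\mathcal P(t,\mathbf I,\mathbf I)=1-\frac{d(d-1)(d+2)}{48}\,t+O(t^2).$$
*The coefficient of $t$ should be one sixth of the scalar curvature of $\mathcal P_d$. That curvature is indeed $-d(d-1)(d+2)/8$.*

### 4.3 Efficiency of the GOE Proposal

The rest of Question 3 has different answers for the two families of kernels. Put $\psi(s)=\log(\sinh s/s)$.

**Theorem 16.**

(i) *For all $d$, $\kappa$ and $\theta>0$,*
$$p_{\nu,\kappa}=\mathbb E\Big(1+\frac{|\mathbf A|^2}{4b}\Big)^{-\theta}\ \ge\ e^{-\theta/(d+1)}.$$

(ii) *We have $p_{\infty,\kappa}=Z(\kappa^2/2)$. If $d\to\infty$ and $\kappa=\kappa(d)=o(\sqrt d)$, then*
$$-\log p_{\infty,\kappa}\ \sim\ \frac d\pi\int_{-1}^1\psi\big(s\kappa\sqrt{d/2}\big)\sqrt{1-s^2}\,\mathrm ds.\tag{17}$$
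*The right-hand side is asymptotic to $\kappa^2d^2/96$ if $\kappa\sqrt d\to0$, and to $\frac{\sqrt2}{3\pi}\kappa d^{3/2}$ if $\kappa\sqrt d\to\infty$.*

*Proof.* Each $p$ is the integral of the spectral density against $\eta_{\mathbf A}$, divided by its integral against $\eta_0$. Integrating out $\mathbf S$ as in Corollary 10 gives the two exact formulas.

By (4),
$$\tfrac14\,\mathbb E|\mathbf A|^2=\frac{|\rho|^2}{d+1}\le\frac b{d+1}.$$
Jensen's inequality gives $p_{\nu,\kappa}\ge(1+\frac1{d+1})^{-\theta}$, which proves (i).

For (ii), put $t=\kappa^2/2$ and $R=\sqrt{td}$. Let $\mathbf Y\in\mathrm{Skew}$ be independent of $\mathbf A$, with independent $\mathcal N(0,t)$ entries above the diagonal. Computing $\mathbb E\,e^{i\langle\mathbf A,\mathbf Y\rangle}$ in the two possible orders and using (4), we get
$$Z(t)=\mathbb E\,e^{-F(\mathbf Y)},\qquad F(\mathbf Y)=\tfrac12\operatorname{tr}\psi(i\mathbf Y/2).\tag{18}$$

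We have $|\psi'(s)|\le\min(1,|s|)$. The Hoffman–Wielandt inequality then gives $|F(\mathbf Y)-F(\mathbf Y')|\le\frac{\sqrt d}4|\mathbf Y-\mathbf Y'|$. As a function of the underlying standard normal variables, $F$ thus has Lipschitz constant at most $R/\sqrt8$. By Jensen's inequality and Gaussian concentration [1, Section 2.3],
$$\mathbb EF-R^2/16\ \le\ -\log Z(t)\ \le\ \mathbb EF.\tag{19}$$

Let $\varsigma_d$ be the mean empirical eigenvalue distribution of $i\mathbf Y/(2R)$. It does not depend on $t$, and
$$\mathbb EF=\frac d2\int\psi(Rs)\,\mathrm d\varsigma_d(s).$$
By Wigner's theorem, $\varsigma_d$ converges weakly to $\varsigma=\frac2\pi\sqrt{1-s^2}\,\mathrm ds$. Its second moment $(d-1)/(4d)$ converges to that of $\varsigma$.

The functions $\psi_R(s)=\psi(Rs)/\min(R,R^2)$ vanish at zero and satisfy $|\psi_R'(s)|\le\max(1,|s|)$. Hence $\int\psi_R\,\mathrm d(\varsigma_d-\varsigma)\to0$ uniformly in $R>0$. Also, $\psi(s)$ is comparable to $\min(|s|,s^2)$, so $\int\psi_R\,\mathrm d\varsigma$ is bounded away from zero.

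It follows that $\mathbb EF$ is asymptotic to the right-hand side of (17) and has order $d\min(R,R^2)$. The error $R^2/16$ in (19) is negligible because $R=o(d)$. The two special cases follow from $\psi(s)\sim s^2/6$ at zero and $\psi(s)\sim|s|$ at infinity. □

For Matérn kernels of fixed smoothness, the acceptance probability of the GOE proposal therefore tends to one as $d$ grows, uniformly in the length scale. For the heat kernel it stays bounded away from zero only when $\kappa=O(1/d)$.

### 4.4 Exact Sampling without Rejection

Reweighting (12) by a Gaussian leaves it a product of two determinants, so it is a biorthogonal ensemble [6]. We can then apply the sequential method of [16], which answers Question 4.

**Theorem 17.** *The following procedure returns an exact sample from $\mu_{\nu,\kappa}$, for every $\kappa>0$ and $n/2<\nu\le\infty$.*

1. *If $\nu=\infty$, set $t=\kappa^2/2$. Otherwise draw $t>0$ from the density proportional to $t^{\theta-1}e^{-bt}\det\mathbf M(t)$.*
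2. *Set $\mathbf C=\mathbf M(t)^{-1}$. For $k=1,\dots,m$, draw $a_k>0$ from the probability density $v_t(a)^\top\mathbf C\,u(a)/(m-k+1)$, and update*
$$\mathbf C\leftarrow\mathbf C-\frac{\mathbf C\,u(a_k)\,v_t(a_k)^\top\mathbf C}{v_t(a_k)^\top\mathbf C\,u(a_k)}.$$
3. *Draw an independent GOE matrix $\mathbf G$ and return $\operatorname{spec}\big(\mathbf G/\sqrt{2t}+\frac i2\mathbf D(a_1,\dots,a_m)\big)$.*

*Apart from the one-dimensional draws, the one-dimensional integrals in $\mathbf M(t)$ and the final eigenvalue computation, it uses $O(d^3)$ arithmetic operations.*

*Proof.* Fix $t$, and put $K(a,a')=v_t(a)^\top\mathbf M(t)^{-1}u(a')$. Let $\mathbf A'$ have the law of $\mathbf A$ reweighted by $e^{-t|\mathbf A|^2/4}$. By Lemma 12 and Result 7(e), its singular values, listed in random order, have density $\det[K(a_j,a_l)]_{j,l\le m}/m!$.

The definition of $\mathbf M(t)$ gives
$$\int_0^\infty K(a,a)\,\mathrm da=m,\qquad\int_0^\infty K(a,s)K(s,a')\,\mathrm ds=K(a,a').$$
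Expanding the determinant and integrating out one variable at a time, we find that the first $k$ variables have density
$$\frac{(m-k)!}{m!}\det[K(a_j,a_l)]_{j,l\le k}.$$
The conditional density of $a_k$ is a ratio of two such expressions. It is therefore the diagonal of the Schur complement of $K$ with respect to $a_1,\dots,a_{k-1}$, divided by $m-k+1$. Step 2 computes exactly these successive Schur complements, at a cost of $O(m^2)$ each. The denominators are almost surely nonzero.

By Corollary 10 and the orthogonal invariance of $\mathbf G$, Step 3 returns a sample from $\mu_{\infty,\sqrt{2t}}$. This settles the case $\nu=\infty$.

For finite $\nu$, we use
$$(b+|\lambda|^2)^{-\nu}\propto\int_0^\infty t^{\nu-1}e^{-bt}e^{-t|\lambda|^2}\,\mathrm dt.$$
By Theorem 14, the measure $e^{-t|\lambda|^2}\Delta\,w\,\mathrm d\lambda$ has mass proportional to $t^{-n/2}\det\mathbf M(t)$. So $\mu_{\nu,\kappa}$ is the mixture of the measures $\mu_{\infty,\sqrt{2t}}$ with the density of Step 1. □

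**Remark 18.** *Schur's identity also makes $\mu_{\infty,\kappa}$ a Pfaffian point process, as it does the Bures ensemble [11], and general samplers for such processes have recently appeared [8]. The matrix model reduces the task to a determinantal process with half as many points. The operation counts above assume exact real arithmetic. We have not analyzed numerical stability, and an implementation should replace the monomials in (13) by better conditioned bases.*
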